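\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bS}{\mathbf S}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{\bf\Large A Short Proof of the Uniform Expansion for Differentially Private Rankings from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

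\begin{document}
\maketitle

\begin{abstract}
Inference for Bradley--Terry rankings under edge differential privacy rests on a uniform expansion of the objective-perturbed estimator, due to Xia and Gu. Their proof combines leave-one-out gradient iterates, leave-one-out fits and leave-two-out fits. We give a short proof based on a maximum principle and one resampling step. We compare each estimated score with the oracle estimate obtained when all other scores are known. At the item where the two differ most, it is enough to know that a constant fraction of its opponents are typical, and this follows from a binomial tail bound. The resulting inequality yields the expansion and the finite-sample error bounds together. For $n$ items, comparison probability $p$ and privacy budget $\varepsilon$, it also weakens the conditions for the expansion from $np\gg(\log n)^{3/2}$ and $np\varepsilon^2\gg(\log n)^3$ to $np\gg\log n$ and $np\varepsilon^2\gg(\log n)^2$.
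\end{abstract}

\section{Introduction}

Pairwise comparisons are a common source of rankings, from sports tournaments to the evaluation of large language models. The Bradley--Terry (BT) model explains such data by one latent score per item \citep{bt}. Since the rank of an item depends on all the scores, uncertainty quantification for ranks calls for an approximation of the estimation error that holds in all coordinates at once. This is difficult when each item meets only a few opponents.

When the comparisons record personal preferences, the estimator may also have to satisfy differential privacy \citep{dwork}. \citet{xg} develop score and rank inference in this setting. Their central result, Theorem~2, is a uniform expansion: after a common shift is removed, the error in each private score is, to first order, the likelihood score of that item divided by its information. This paper gives a simpler proof of that theorem, under weaker assumptions.

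\subsection{Related works}

\citet{cfmw} obtain optimal entrywise bounds for the regularized maximum likelihood estimator (MLE) on sparse random graphs by following leave-one-out gradient iterates. \citet{cgz} treat the unregularized MLE by adding leave-one-out fits. Starting from these bounds, \citet{gsz} prove the non-private expansion for $np\gg(\log n)^{3/2}$ by a leave-two-out analysis. Their Remark~2.4 suggests that iterating the argument may bring the exponent close to one, and asks whether $np\gg\log n$ suffices. Under privacy constraints, \citet{ccw} apply objective perturbation \citep{cms} to the BT likelihood and bound the entrywise error. The closest work to ours is that of \citet{xg}. As described in their Section~4, they carry the three stages of the non-private analysis over to the perturbed likelihood: gradient iterates give boundedness, leave-one-out fits give the entrywise rate, and leave-two-out fits give the expansion.

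Several recent analyses of the non-private problem leave out no items and apply to more general graphs. \citet{hlx} localize a surrogate likelihood around a one-step estimator. On our graphs their remainder is of order $(\log n)^2/(np)$, which is negligible when $np\gg(\log n)^4$. \citet{spok} gives a sup-norm expansion under a condition on the off-diagonal part of the information matrix. Its remainder is quadratic in the largest standardized score, a term of order $\log n/(np)$ here, which is negligible when $np\gg(\log n)^2$. \citet{ym} use level sets to obtain the entrywise rate up to a logarithmic factor. These bounds do not give the expansion over the whole range $np\gg(\log n)^{3/2}$.

The tools we use have precedents. Reading the likelihood equation at an extreme coordinate goes back at least to \citet{sy}. Likelihoods in a single score appear in \citet{cs}, and \citet{gsz} use them to explain their leading term. Passing to a surrogate loss is a standard device, used for the BT model by \citet{hlx}. Our resampling step is the decoupling idea of \citet{cfmw}, in the replace-one form familiar from algorithmic stability \citep{be}. What we add is their combination: applied to the difference from the oracle estimator, the maximum principle reduces the decoupling step to counting neighbors.

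\subsection{Main contributions}

First, we prove that the private estimator is uniformly close to the oracle estimator. The proof assumes no earlier result on ranking and uses only standard concentration inequalities. It needs no gradient iterates, no preliminary entrywise bound and no leave-two-out fits.

Second, we obtain Theorems~1 and~2 of \citet{xg} from this single inequality, with weaker conditions and explicit remainder bounds. The non-private MLE is a special case. For one comparison per observed pair, this answers the question of \citet{gsz} on $np\gg\log n$ in the affirmative.

Third, for completeness, we deduce the coverage guarantees of \citet{xg} for scores and ranks by standard normal approximations.

\medskip
\noindent\textit{Organization}. Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:est} defines the estimators and confidence sets. Section~\ref{sec:theory} states the results and explains the argument, and Section~\ref{sec:disc} discusses its scope. Appendix~\ref{app:main} contains the complete proof of the expansion and the error bounds. Appendix~\ref{app:inf} treats inference.

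\medskip
\noindent\textit{Notation}. We write $[n]=\{1,\ldots,n\}$, $\one$ for the vector of ones, and $\bar v$ for the average of the entries of $\bv$. The relations $|a|\lesssim b$ and $a=O(b)$ mean $|a|\le Cb$, where $C$ depends only on the constants $\kappa,c_\lambda,c_\gamma$ introduced below. Limits are along $n\to\infty$, with $p$ and $\varepsilon$ allowed to depend on $n$, and $a\gg b$ means $b/a\to0$.

\section{Preliminaries}\label{sec:pre}

There are $n\ge2$ items. The indicators $A_{ij}=A_{ji}$, $i<j$, are independent $\mathrm{Bernoulli}(p)$ variables recording which pairs are compared, and $A_{ii}=0$. Given $\bA=(A_{ij})$, the compared pairs produce independent outcomes
\[
Y_{ij}=1-Y_{ji}\sim\mathrm{Bernoulli}\{F(\theta_i^*-\theta_j^*)\},\qquad F(t)=\frac1{1+e^{-t}}.
\]

\begin{assumption}\label{as}
The true scores satisfy $\one^\top\btheta^*=0$ and $\|\btheta^*\|_\infty\le\kappa$ for a fixed constant $\kappa$.
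\end{assumption}

\noindent Let $\mathcal L_n$ be the negative log-likelihood. It is convex and invariant under common shifts, and
\[
\partial_i\mathcal L_n(\btheta)=\sum_jA_{ij}\{F(\theta_i-\theta_j)-Y_{ij}\}.
\]
With $h_{ij}=F'(\theta_i^*-\theta_j^*)$ and the convention $0/0=0$, define
\begin{equation}\label{eq:S}
S_i=\sum_jA_{ij}\{Y_{ij}-F(\theta_i^*-\theta_j^*)\},\qquad g_i=\sum_jA_{ij}h_{ij},\qquad s_i=\frac{S_i}{g_i}.
\end{equation}

\section{Private estimation and uncertainty quantification}\label{sec:est}

\subsection{Private and oracle estimators}

Let $w_1,\ldots,w_n$ be independent Laplace variables with scale $\lambda$, independent of the data. The private estimator is
\begin{equation}\label{eq:est}
\widetilde\btheta=\operatorname*{arg\,min}_{\btheta\in\mathbb R^n}\Big\{\mathcal L_n(\btheta)+\frac\gamma2\|\btheta\|_2^2+\bw^\top\btheta\Big\},\qquad \lambda=\frac{c_\lambda}\varepsilon,\quad\gamma=\frac{c_\gamma}\varepsilon.
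\end{equation}
\citet{xg} take $c_\lambda>8$ and $c_\gamma>1$ to ensure $(\varepsilon,0)$-edge differential privacy. We do not use the privacy property, and allow any fixed $c_\lambda,c_\gamma>0$.

Let $\widehat\btheta$ minimize the same objective subject to $\one^\top\btheta=0$. Adding $t\one$ to a centered vector changes the objective by $n(\gamma t^2/2+\bar wt)$, so
\begin{equation}\label{eq:shift}
\widetilde\btheta=\widehat\btheta-(\bar w/\gamma)\one.
\end{equation}
In Proposition~\ref{prop} and Theorems~\ref{thm:bound} and~\ref{thm:exp} we also allow $\varepsilon=\infty$. This means that $\gamma=0$, $\bw=\mathbf0$, $\bar w/\gamma=0$, and $\widetilde\btheta=\widehat\btheta$ is the centered MLE.

The \emph{oracle estimator} $\theta_i^\circ$ is the MLE of the $i$th score when all other scores are known. It solves the scalar equation
\begin{equation}\label{eq:oracle}
\sum_jA_{ij}\{F(\theta_i^\circ-\theta_j^*)-Y_{ij}\}=0,
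\end{equation}
and serves only as a tool in the analysis.

\subsection{Private inference for scores and ranks}\label{sec:proc}

We recall the procedures of \citet{xg}, for which $p$ is known. They are needed only for Theorems~\ref{thm:score} and~\ref{thm:rank}. Fix $\alpha\in(0,1)$, put
\[
\rho_i(\btheta)=\Big\{p\sum_{j\ne i}F'(\theta_i-\theta_j)\Big\}^{-1/2},\qquad\rho_{ij}(\btheta)=\{\rho_i(\btheta)^2+\rho_j(\btheta)^2\}^{1/2},
\]
and write $\rho^*$ and $\widehat\rho$ for the values at $\btheta^*$ and $\widehat\btheta$.

\medskip
\noindent\textbf{Score intervals.} The Wald intervals are $\widehat\theta_i\pm q\widehat\rho_i$ and $\widehat\theta_i-\widehat\theta_j\pm q\widehat\rho_{ij}$, where $q$ is the $(1-\alpha/2)$-quantile of $\xi\sim N(0,1)$. The bias-corrected intervals are centered using $\widehat\btheta+\bbeta$, where $\bbeta$ solves
\begin{equation}\label{eq:beta}
p\sum_jF'(\widehat\theta_i-\widehat\theta_j)(\beta_i-\beta_j)+\gamma\beta_i=\gamma\widehat\theta_i,\qquad i\in[n].
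\end{equation}
They replace $\xi$ by $\xi+\widehat\rho_iW_1$ and $\xi+(\widehat\rho_i^{\,2}W_1+\widehat\rho_j^{\,2}W_2)/\widehat\rho_{ij}$, respectively, where $W_1,W_2$ are fresh Laplace variables with scale $\lambda$ and $\widehat\btheta$ is held fixed.

\medskip
\noindent\textbf{Rank sets.} Let $\mathcal P$ be a nonempty deterministic set of ordered pairs of distinct items. Let $G_{\btheta}$ be the distribution function of $\max_{(k,i)\in\mathcal P}(s_k-s_i)/\rho_{ki}(\btheta)$ when $\btheta$ replaces $\btheta^*$ both in the model and in \eqref{eq:S}. Let $\widehat q$ be the empirical $(1-\alpha)$-quantile of $B$ independent draws from $G_{\widehat\btheta}$, and define the lower bounds
\[
\widehat C_{ki}=\widehat\theta_k-\widehat\theta_i-\widehat q\,\widehat\rho_{ki},\qquad(k,i)\in\mathcal P.
\]
The confidence set for the rank $1+\#\{k:\theta_k^*>\theta_i^*\}$ runs from $1+\#\{k:\widehat C_{ki}>0\}$ to $n-\#\{k:\widehat C_{ik}>0\}$, where only pairs in $\mathcal P$ are counted. For a set $\mathcal I$ of items, $\mathcal P=\{(k,i):i\in\mathcal I,\ k\ne i\}$ gives the one-sided procedure, and adding the reversed pairs gives the two-sided one.

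\section{Theoretical results}\label{sec:theory}

All our results follow from the next proposition. The four theorems after it are numbered as their counterparts in \citet{xg}.

\begin{proposition}[Oracle approximation]\label{prop}
Under Assumption~\ref{as}, suppose that $np\ge c_0\log n$ and $np\varepsilon\ge c_0\log n$, where $c_0=c_0(\kappa,c_\lambda,c_\gamma)$ is sufficiently large. With probability $1-O(n^{-7})$, the estimators $\widehat\btheta$ and $\btheta^\circ$ exist uniquely, and
\[
\|\widehat\btheta-\btheta^\circ\|_\infty\lesssim\frac{\sqrt{\log n}}{np}+\frac{\log n}{np\varepsilon}.
\]
\end{proposition}

Since each $\theta_i^\circ$ solves an equation in one unknown, its error bounds and expansion are elementary. Proposition~\ref{prop} transfers them to the private estimator.

\begin{theorem}[Finite-sample error bounds]\label{thm:bound}
Under the conditions of Proposition~\ref{prop}, with probability $1-O(n^{-7})$,
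\[
\|\widehat\btheta-\btheta^*\|_2^2\lesssim\frac1p+\frac{(\log n)^2}{np^2\varepsilon^2}\quad\text{and}\quad\|\widetilde\btheta-\btheta^*\|_\infty^2\lesssim\frac{\log n}{np}+\frac{(\log n)^2}{n^2p^2\varepsilon^2}.
\]
\end{theorem}

\begin{theorem}[Uniform expansion]\label{thm:exp}
Under the conditions of Proposition~\ref{prop}, with probability $1-O(n^{-7})$,
\[
\widetilde\theta_i-\theta_i^*=(1+r_{1,i})\frac{S_i}{g_i}+r_{2,i}-\frac{\bar w}\gamma\qquad\text{for all }i\in[n],
\]
where
\[
\|\br_1\|_\infty\lesssim\sqrt{\frac{\log n}{np}},\qquad\|\br_2\|_\infty\lesssim\frac{\sqrt{\log n}}{np}+\frac{\log n}{np\varepsilon}.
\]
In particular, if Assumption~\ref{as} holds, $np\gg\log n$ and $np\varepsilon^2\gg(\log n)^2$, then the expansion holds with $\|\br_1\|_\infty=o_p(1)$ and $\|\br_2\|_\infty=o_p\{(np)^{-1/2}\}$.
\end{theorem}

\citet{xg} prove the bounds of Theorem~\ref{thm:bound} under the stronger condition $np\varepsilon\ge c_0(\log n)^{3/2}$. They prove the last assertion of Theorem~\ref{thm:exp} under $np\gg(\log n)^{3/2}$ and $np\varepsilon^2\gg(\log n)^3$.

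We explain why one resampling step is enough. Apart from ridge and centering terms, the difference $\bz=\widehat\btheta-\btheta^\circ$ satisfies equations
\[
\sum_jA_{ij}a_{ij}(z_i-z_j)=R_i,\qquad i\in[n],
\]
with weights $a_{ij}$ bounded below and small residuals $R_i$. To solve for a given $z_i$, one has to control a sum of the $z_j$ over all opponents of $i$. After item $i$ is left out, concentration of that sum still requires an entrywise bound on the reduced remainder, which is where a second item is left out in \citet{gsz}. We use the equation only at the item maximizing $|z_i|$. There all terms have the same sign, so we may discard any opponents we like, provided a constant fraction remain. We keep those whose remainder, after the comparisons of $i$ are redrawn, is at most twice the root mean square. Their number is binomial, and only Euclidean bounds on the redrawn fit are needed.

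\begin{theorem}[Score inference]\label{thm:score}
Under Assumption~\ref{as}, suppose that $np\gg\log n$ and $np\varepsilon^2\gg(\log n)^2$. For any deterministic indices $i\ne j$, possibly depending on $n$, both $(\widehat\theta_i-\theta_i^*)/\rho_i^*$ and $\{\widehat\theta_i-\widehat\theta_j-(\theta_i^*-\theta_j^*)\}/\rho_{ij}^*$ converge in distribution to $N(0,1)$. The coverage of each score interval in Section~\ref{sec:proc} tends to $1-\alpha$.
\end{theorem}

\begin{theorem}[Rank inference]\label{thm:rank}
Under Assumption~\ref{as}, suppose that $np\gg(\log n)^5$, $np\varepsilon^2\gg(\log n)^3$ and $B\to\infty$. Then
\[
\PP\{\theta_k^*-\theta_i^*\ge\widehat C_{ki}\text{ for all }(k,i)\in\mathcal P\}\to1-\alpha.
\]
On this event, every rank confidence set contains the true rank.
\end{theorem}

Theorem~\ref{thm:score} inherits the weaker conditions of Theorem~\ref{thm:exp}. The conditions of Theorem~\ref{thm:rank} are those of \citet{xg}, and we follow their route through Gaussian approximation of a maximum.

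\section{Discussion}\label{sec:disc}

The proof uses two properties of the likelihood equations. Strong monotonicity controls Euclidean distances, and the sign pattern of the Hessian gives a maximum principle. The ridge penalty helps with both, so privacy enters the argument only as a residual of order $\log n/\varepsilon$.

Two limitations remain. We bound the privacy terms and do not expand them, so we obtain no limit distribution when they are comparable to the sampling error. We also rely on the independence of the edges when counting neighbors, so the argument does not cover the fixed designs of \citet{hlx} and \citet{ym}.

\appendix

\section{Proofs of the error bounds and the expansion}\label{app:main}

Throughout the appendices, write
\[
d=np,\qquad L=\log n,\qquad\eta=\sqrt L+L/\varepsilon,\qquad c=F'(2\kappa+1).
\]
Implied constants do not depend on $c_0$. Since $n\ge d\ge c_0L$, taking $c_0$ large makes $n$, $d$ and $d/L$ as large as we need.

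\subsection{Concentration bounds}

We use the following case of the matrix Chernoff bound \citep[Theorem~1.1]{tropp}. If a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $2$, has mean $\mu\mathbf I$, then its eigenvalues lie in $[3\mu/4,5\mu/4]$ with probability at least $1-2me^{-\mu/96}$. The case $m=1$ covers binomial variables.

\begin{lemma}\label{lem:conc}
With probability $1-O(n^{-9})$, the following hold for all $i\in[n]$ and $\bv\in\mathbb R^n$:
\begin{gather}
\frac d2\le\sum_jA_{ij}\le2d,\qquad\sum_{j<k}A_{jk}(v_j-v_k)^2\ge\frac d2\|\bv-\bar v\one\|_2^2,\label{eq:graph}\\
|s_i|\lesssim\sqrt{L/d},\qquad\sum_j(A_{ij}+p)s_j^2\lesssim1,\qquad\Big|\sum_j(p-A_{ij}h_{ij})s_j\Big|\lesssim\sqrt L,\label{eq:noise}\\
\|\bw\|_\infty\le10\lambda L,\qquad|\bar w|\le12\lambda\sqrt{L/n}.\label{eq:lap}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{eq:graph}, apply the Chernoff bound to each degree, with $\mu=(n-1)p$, and to the graph Laplacian restricted to $\one^\perp$, with $\mu=d$.

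Condition on a graph satisfying \eqref{eq:graph}. Since $\bv^\top\bS=\sum_{j<k}A_{jk}(v_j-v_k)\{Y_{jk}-F(\theta_j^*-\theta_k^*)\}$, Hoeffding's lemma gives $\log\E e^{\bv^\top\bS}\le\frac18\sum_{j<k}A_{jk}(v_j-v_k)^2\le d\|\bv\|_2^2/2$. As $g_j\ge cd/2$,
\[
\E e^{\bv^\top\bs}\le e^{\sigma^2\|\bv\|_2^2/2},\qquad\sigma^2=\frac4{c^2d}.
\]
Because $\sum_j(p-A_{ij}h_{ij})^2\le3d$, the last bound in \eqref{eq:noise} follows, with failure probability at most $2n^{-10}$ for each $i$. Next, fix $J\subseteq[n]$ and average the display over independent $v_j\sim N(0,1/(2\sigma^2))$, $j\in J$, with $v_j=0$ otherwise, as in \citet{hkz}. This gives $\E\exp\{\sum_{j\in J}s_j^2/(4\sigma^2)\}\le2^{|J|/2}$. Hence $\sum_{j\in J}s_j^2\le4\sigma^2(|J|+10L)$ with probability at least $1-n^{-10}$. Taking for $J$ the singletons, the neighborhoods and $[n]$ proves the first two bounds in \eqref{eq:noise}.

Finally, for $\lambda>0$ we have $\PP(|w_i|>10\lambda L)=n^{-10}$ and $\E e^{tw_i/\lambda}=(1-t^2)^{-1}\le e^{2t^2}$ for $|t|\le1/2$. A union bound and Markov's inequality with $t=\pm\sqrt{L/n}$ give \eqref{eq:lap}.
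\end{proof}

We call the event in Lemma~\ref{lem:conc} $\Omega$.

\subsection{The two estimating equations}

Let $f_{ij}(t)=F(\theta_i^*-\theta_j^*+t)-F(\theta_i^*-\theta_j^*)$ for $|t|\le1$, and continue $f_{ij}$ along its tangent lines outside $[-1,1]$. For all real $t$,
\begin{equation}\label{eq:f}
f_{ij}(0)=0,\qquad f_{ji}(-t)=-f_{ij}(t),\qquad c\le f_{ij}'(t)\le1,\qquad|f_{ij}'(t)-h_{ij}|\le|t|.
\end{equation}
Define maps $\Phi,\Psi:\mathbb R^n\to\mathbb R^n$ by
\begin{align*}
\Phi_i(\bv)&=\sum_jA_{ij}f_{ij}(v_i-v_j)-S_i+\gamma(\theta_i^*+v_i)+w_i-\bar w+d\,\bar v,\\
\Psi_i(\bv)&=\sum_jA_{ij}f_{ij}(v_i)-S_i.
\end{align*}
Their zeros will turn out to be $\widehat\btheta-\btheta^*$ and $\btheta^\circ-\btheta^*$. The term $d\,\bar v$ takes the place of the centering constraint.

\begin{lemma}\label{lem:mono}
On $\Omega$, each $\Gamma\in\{\Phi,\Psi\}$ has a unique zero, and $\|\bv-\bv'\|_2\lesssim d^{-1}\|\Gamma(\bv)-\Gamma(\bv')\|_2$ for all $\bv,\bv'$.
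\end{lemma}

\begin{proof}
Put $\bdelta=\bv-\bv'$. By \eqref{eq:f} and the mean value theorem, there are $a_{ij}=a_{ji}\in[c,1]$ with
\begin{equation}\label{eq:lin}
\Phi_i(\bv)-\Phi_i(\bv')=\sum_jA_{ij}a_{ij}(\delta_i-\delta_j)+\gamma\delta_i+d\,\bar\delta.
\end{equation}
Thus \eqref{eq:graph} gives
\[
\bdelta^\top\{\Phi(\bv)-\Phi(\bv')\}\ge\frac{cd}2\|\bdelta-\bar\delta\one\|_2^2+dn\bar\delta^2\ge\frac{cd}2\|\bdelta\|_2^2.
\]
The same final bound holds for $\Psi$, since $\Psi_i$ is a function of $v_i$ with slope at least $cd/2$. The Cauchy--Schwarz inequality gives the stated inequality. Both maps have symmetric Jacobians, so they are gradients of strongly convex functions and have unique zeros.
\end{proof}

On $\Omega$, define $\bx$, $\bu$ and $\bz$ by
\[
\Phi(\bx)=\mathbf0,\qquad\Psi(\bu)=\mathbf0,\qquad\bz=\bx-\bu.
\]
Off $\Omega$, set all three to zero. The next lemma expands $\bu$ and shows that it nearly solves the first equation.

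\begin{lemma}\label{lem:res}
On $\Omega$, we have $u_i=(1+r_{1,i})s_i$ with $|u_i|+|r_{1,i}|\lesssim|s_i|$ for all $i$. Moreover,
\[
\|\Phi(\bu)\|_\infty\lesssim\eta\qquad\text{and}\qquad\|\bz\|_2/\sqrt n\lesssim\eta/d.
\]
\end{lemma}

\begin{proof}
The equation $\Psi_i(\bu)=0$ reads $g_i^\circ u_i=S_i$, where $g_i^\circ=\sum_jA_{ij}\int_0^1f_{ij}'(tu_i)\,\mathrm dt$. By \eqref{eq:graph} and \eqref{eq:f}, $g_i^\circ\ge cd/2$, $g_i\le2d$ and $|g_i^\circ-g_i|\le2d|u_i|$. This proves the first claim with $r_{1,i}=g_i/g_i^\circ-1$. In particular, $u_j=s_j+O(s_j^2)$ and $\|\bu\|_\infty\lesssim\sqrt{L/d}\le1$.

Subtracting $\Psi_i(\bu)=0$ from $\Phi_i(\bu)$ and using \eqref{eq:lap}, we get
\[
\Phi_i(\bu)=\sum_jA_{ij}\{f_{ij}(u_i-u_j)-f_{ij}(u_i)\}+p\sum_ju_j+O(L/\varepsilon).
\]
By \eqref{eq:f}, the term in braces is $-h_{ij}u_j+O(|u_iu_j|+u_j^2)=-h_{ij}s_j+O(|s_is_j|+s_j^2)$. Therefore
\[
|\Phi_i(\bu)|\lesssim\Big|\sum_j(p-A_{ij}h_{ij})s_j\Big|+|s_i|\sum_jA_{ij}|s_j|+\sum_j(A_{ij}+p)s_j^2+\frac L\varepsilon.
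\]
By \eqref{eq:noise} and Cauchy--Schwarz, $\sum_jA_{ij}|s_j|\lesssim\sqrt d$, and each of the first three terms is $O(\sqrt L)$. Hence $\|\Phi(\bu)\|_\infty\lesssim\eta$, and Lemma~\ref{lem:mono} gives $\|\bz\|_2\lesssim\|\Phi(\bu)\|_2/d\lesssim\sqrt n\,\eta/d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

Let $M=\|\bz\|_\infty$. We show that $M$ obeys the bound that Lemma~\ref{lem:res} gives for $\|\bz\|_2/\sqrt n$.

\medskip
\noindent\textbf{Step 1: Every item has many typical opponents.}
For each $i$, form a second dataset by independently redrawing the indicators and outcomes of all pairs containing $i$. Keep the other pairs and $\bw$ unchanged. A superscript $(i)$ marks objects computed from this dataset. It has the same law as the original and is independent of $(A_{ij})_{j\ne i}$. By Markov's inequality, the set
\[
J_i=\{j\ne i:|z_j^{(i)}|\le2\|\bz^{(i)}\|_2/\sqrt n\}
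\]
has at least $3n/4-1\ge n/2$ elements. Given $J_i$, the size of $N_i=\{j\in J_i:A_{ij}=1\}$ is binomial with mean at least $d/2$. By Lemma~\ref{lem:conc}, the Chernoff bound and a union bound, with probability $1-O(n^{-8})$ the events $\Omega$, $\Omega^{(i)}$ and $\{|N_i|\ge d/4\}$ hold for all $i$. We work on this event, and the rest of the proof is deterministic.

\medskip
\noindent\textbf{Step 2: Redrawing changes little.}
The two datasets differ on at most $4d$ pairs, all containing $i$. We have $|S_j-S_j^{(i)}|\le A_{ij}+A_{ij}^{(i)}$ for $j\ne i$, and $|S_i|+|S_i^{(i)}|\lesssim\sqrt{dL}$ by \eqref{eq:noise}. Hence $\|\bS-\bS^{(i)}\|_2\lesssim\sqrt{dL}$. Apart from its effect on $\bS$, each of these pairs changes two coordinates of $\Phi(\bv)$ or $\Psi(\bv)$, by at most $2\|\bv\|_\infty$ each. Thus
\[
\|\Gamma^{(i)}(\bv)-\Gamma(\bv)\|_2\lesssim\sqrt{dL}+d\|\bv\|_\infty,\qquad\Gamma\in\{\Phi,\Psi\}.
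\]
Since $\Phi^{(i)}(\bx^{(i)})=\mathbf0=\Phi(\bx)$, Lemma~\ref{lem:mono} for $\Phi^{(i)}$ gives $\|\bx-\bx^{(i)}\|_2\lesssim\sqrt{L/d}+\|\bx\|_\infty$. In the same way, $\|\bu-\bu^{(i)}\|_2\lesssim\sqrt{L/d}+\|\bu\|_\infty$. As $\|\bu\|_\infty\lesssim\sqrt{L/d}$ and $\|\bx\|_\infty\le\|\bu\|_\infty+M$, we obtain $\|\bz-\bz^{(i)}\|_2\lesssim\sqrt{L/d}+M$. The definition of $J_i$, Cauchy--Schwarz and Lemma~\ref{lem:res} for $\bz^{(i)}$ now give, for every $i$,
\begin{equation}\label{eq:avg}
\frac1{|N_i|}\sum_{j\in N_i}|z_j|\le\frac{2\|\bz^{(i)}\|_2}{\sqrt n}+\frac{\|\bz-\bz^{(i)}\|_2}{\sqrt{|N_i|}}\lesssim\frac\eta d+\frac M{\sqrt d}.
\end{equation}

\medskip
\noindent\textbf{Step 3: The maximum principle.}
Choose $i$ with $|z_i|=M$, and apply \eqref{eq:lin} to $\bx$ and $\bu$:
\[
\sum_jA_{ij}a_{ij}(z_i-z_j)+\gamma z_i=-\Phi_i(\bu)-d\,\bar z.
\]
The right side is $O(\eta)$ by Lemma~\ref{lem:res}, because $|\bar z|\le\|\bz\|_2/\sqrt n$. All nonzero terms on the left have the sign of $z_i$. Keeping only those with $j\in N_i$ yields
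\[
c\sum_{j\in N_i}(M-|z_j|)\lesssim\eta.
\]
Divide by $|N_i|\ge d/4$ and use \eqref{eq:avg} to get $M\lesssim\eta/d+M/\sqrt d$. Since $d$ is large, $M\lesssim\eta/d$.

\medskip
\noindent\textbf{Step 4: Identification of the zeros.}
We now have $\|\bu\|_\infty+\|\bx\|_\infty\lesssim\sqrt{L/d}+L/(d\varepsilon)\le2c_0^{-1/2}$. For large $c_0$, both norms are at most $1/2$, so the equations for $\bx$ and $\bu$ evaluate $f_{ij}$ only on $[-1,1]$. Thus $\theta_i^*+u_i$ solves \eqref{eq:oracle}, whose left side is strictly increasing, and $\bu=\btheta^\circ-\btheta^*$. Summing $\Phi_i(\bx)=0$ over $i$ gives $n(\gamma+d)\bar x=0$, so $\bx$ is centered. The equation $\Phi(\bx)=\mathbf0$ then reads
\[
\nabla\mathcal L_n(\btheta^*+\bx)+\gamma(\btheta^*+\bx)+\bw=\bar w\one.
\]
This is the Lagrange condition for the centered problem, which is strictly convex because the graph is connected by \eqref{eq:graph}. Hence $\bx=\widehat\btheta-\btheta^*$ and $\|\widehat\btheta-\btheta^\circ\|_\infty=M\lesssim\eta/d$.\qed

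\subsection{Proofs of Theorems~\ref{thm:bound} and~\ref{thm:exp}}

On the same event, $\widehat\btheta-\btheta^*=\bu+\bz$. By Lemma~\ref{lem:res} and \eqref{eq:shift},
\[
\widetilde\theta_i-\theta_i^*=(1+r_{1,i})s_i+z_i-\bar w/\gamma,\qquad\|\br_1\|_\infty\lesssim\sqrt{L/d},\qquad\|\bz\|_\infty\lesssim\eta/d.
\]
This is the expansion, with $\br_2=\bz$. If $d\gg L$ and $d\varepsilon^2\gg L^2$, then $d\varepsilon\gg L$, so the conditions of Proposition~\ref{prop} hold for large $n$. Also $\sqrt d\,\|\br_2\|_\infty\lesssim\sqrt{L/d}+L/(\sqrt d\,\varepsilon)\to0$. This proves Theorem~\ref{thm:exp}.

For Theorem~\ref{thm:bound}, use $|u_i|\lesssim|s_i|$, \eqref{eq:noise} and \eqref{eq:lap} to get
\[
\|\widehat\btheta-\btheta^*\|_2^2\lesssim\frac1p+\frac{n\eta^2}{d^2},\qquad\|\widetilde\btheta-\btheta^*\|_\infty\lesssim\sqrt{\frac Ld}+\frac\eta d+\sqrt{\frac Ln}.
\]
Since $1\le L\le d\le n$, these imply the stated bounds.\qed

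\section{Proofs of the coverage guarantees}\label{app:inf}

Under the conditions of either theorem, $L/(d\varepsilon)=o(d^{-1/2})$, so Appendix~\ref{app:main} gives $\|\widehat\btheta-\btheta^*\|_\infty\le C_1\sqrt{L/d}$ with probability tending to one, for a constant $C_1$. We have $\operatorname{Var}(S_i)=\E g_i=(\rho_i^*)^{-2}$, which is of exact order $d$, and $\operatorname{Cov}(S_i,S_j)=-ph_{ij}$ for $i\ne j$. The variables $\rho_i^*S_i$ therefore have unit variances and covariances $O(1/n)$. Bernstein's inequality for $g_i$ and the Lipschitz continuity of $F'$ give, with probability tending to one,
\begin{equation}\label{eq:ratio}
\max_i|g_i(\rho_i^*)^2-1|+\max_i|\widehat\rho_i/\rho_i^*-1|\lesssim\sqrt{L/d}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:score}}

The vector $(\rho_i^*S_i,\rho_j^*S_j)$ is a sum over pairs of independent centered vectors of size $O(d^{-1/2})$. By Lindeberg's theorem, it converges to a standard bivariate normal. Theorem~\ref{thm:exp} and \eqref{eq:ratio} give $\widehat\theta_k-\theta_k^*=(\rho_k^*)^2S_k+o_p(d^{-1/2})$ for $k\in\{i,j\}$. The two limits and the coverage of the Wald intervals follow from Slutsky's lemma.

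Summing \eqref{eq:beta} over all items shows that $\bbeta$ is centered. At a coordinate $k$ maximizing $|\beta_k|$, all terms on the left of \eqref{eq:beta} have the same sign. When $\|\widehat\btheta-\btheta^*\|_\infty\le1/2$, this gives
\[
cd\|\bbeta\|_\infty=cp\Big|\sum_l(\beta_k-\beta_l)\Big|\le\gamma(\kappa+1).
\]
Hence $\|\bbeta\|_\infty=o_p(d^{-1/2})$. Also $\lambda\max_k\widehat\rho_k=o_p(1)$, so the Gaussian--Laplace quantiles converge in probability to $q$. The bias-corrected intervals thus have the same limiting coverage.\qed

\subsection{Proof of Theorem~\ref{thm:rank}}

We use the following published results. Let $V\in\mathbb R^m$ be a sum of at most $n^2$ independent centered vectors with entries bounded by $b$ in absolute value, where $m\le n^2$. Let $Z$ be a centered Gaussian vector whose covariance matrix differs from that of $V$ by at most $\Delta$ in each entry. Suppose all coordinates of $V$ and $Z$ have variance in $[1,2]$, and let $G$ be the distribution function of $\max_lZ_l$. Then, uniformly in $t\in\mathbb R$ and $a>0$,
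\begin{equation}\label{eq:clt}
\big|\PP(\max_lV_l\le t)-G(t)\big|\lesssim(b^2L^5)^{1/4}+(\Delta L^2)^{1/2},\qquad G(t+a)-G(t)\lesssim a\sqrt L.
\end{equation}
The first bound combines the Gaussian approximation and Gaussian comparison inequalities of \citet[Section~2]{cckk}. The second is Nazarov's inequality \citep[Lemma~A.1]{cck}.

Take $Z_{ki}=(\rho_k^*\xi_k-\rho_i^*\xi_i)/\rho_{ki}^*$ for $(k,i)\in\mathcal P$, with independent standard normal $\xi_1,\ldots,\xi_n$. Fix a centered $\btheta$ with $\|\btheta-\btheta^*\|_\infty\le C_1\sqrt{L/d}$. In the model with true scores $\btheta$, let
\[
V_{ki}=\{\rho_k(\btheta)^2S_k-\rho_i(\btheta)^2S_i\}/\rho_{ki}(\btheta).
\]
The covariance computation above, together with $\rho_i(\btheta)/\rho_i^*=1+O(\sqrt{L/d})$, shows that \eqref{eq:clt} applies with $b\lesssim d^{-1/2}$ and $\Delta\lesssim\sqrt{L/d}$. Its first bound is then $O\{(L^5/d)^{1/4}\}=o(1)$. Apply \eqref{eq:noise} and the bound on $g_i$ in \eqref{eq:ratio} to this model, with $\kappa+1$ in place of $\kappa$. With probability tending to one, uniformly in $\btheta$, every $V_{ki}$ is within $O(L/\sqrt d)=o(L^{-1/2})$ of $(s_k-s_i)/\rho_{ki}(\btheta)$. By \eqref{eq:clt}, $\sup_t|G_{\btheta}(t)-G(t)|\to0$ uniformly over these $\btheta$.

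The coverage event is $\{T\le\widehat q\}$, where $T=\max_{(k,i)\in\mathcal P}\{\widehat\theta_k-\widehat\theta_i-(\theta_k^*-\theta_i^*)\}/\widehat\rho_{ki}$. By Theorem~\ref{thm:exp}, \eqref{eq:noise} and \eqref{eq:ratio}, with probability tending to one,
\[
\Big|T-\max_{(k,i)\in\mathcal P}\frac{s_k-s_i}{\rho_{ki}^*}\Big|\lesssim\frac L{\sqrt d}+\frac L{\sqrt d\,\varepsilon}=o(L^{-1/2}).
\]
The case $\btheta=\btheta^*$ and \eqref{eq:clt} now give $\sup_t|\PP(T\le t)-G(t)|\to0$. The case $\btheta=\widehat\btheta$ and the Dvoretzky--Kiefer--Wolfowitz inequality show that the empirical distribution function of the $B$ draws is uniformly within $o_p(1)$ of the continuous function $G$. For each small fixed $a>0$, $\widehat q$ therefore lies between the deterministic $(1-\alpha-a)$- and $(1-\alpha+a)$-quantiles of $G$ with probability tending to one. Hence $|\PP(T\le\widehat q)-(1-\alpha)|\le a+o(1)$, which proves the limit. On the coverage event, $\widehat C_{ki}>0$ implies $\theta_k^*>\theta_i^*$, which gives the statement about ranks.\qed

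\begin{thebibliography}{99}
\small

\bibitem[Bousquet and Elisseeff(2002)]{be}
Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526.

\bibitem[Bradley and Terry(1952)]{bt}
Bradley, R.~A. and Terry, M.~E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345.

\bibitem[Cai et~al.(2025)]{ccw}
Cai, T.~T., Chakraborty, A., and Wang, Y. (2025). Optimal differentially private ranking from pairwise comparisons. arXiv:2507.09388.

\bibitem[Chaudhuri et~al.(2011)]{cms}
Chaudhuri, K., Monteleoni, C., and Sarwate, A.~D. (2011). Differentially private empirical risk minimization. \emph{Journal of Machine Learning Research}, 12:1069--1109.

\bibitem[Chen et~al.(2022)]{cgz}
Chen, P., Gao, C., and Zhang, A.~Y. (2022). Partial recovery for top-$k$ ranking: Optimality of MLE and suboptimality of the spectral method. \emph{Annals of Statistics}, 50:1618--1652.

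\bibitem[Chen et~al.(2019)]{cfmw}
Chen, Y., Fan, J., Ma, C., and Wang, K. (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Annals of Statistics}, 47:2204--2235.

\bibitem[Chen and Suh(2015)]{cs}
Chen, Y. and Suh, C. (2015). Spectral MLE: Top-$K$ rank aggregation from pairwise comparisons. In \emph{Proceedings of the 32nd International Conference on Machine Learning}, pages 371--380.

\bibitem[Chernozhukov et~al.(2017)]{cck}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Annals of Probability}, 45:2309--2352.

\bibitem[Chernozhukov et~al.(2022)]{cckk}
Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Annals of Statistics}, 50:2562--2586.

\bibitem[Dwork et~al.(2006)]{dwork}
Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography}, pages 265--284.

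\bibitem[Gao et~al.(2023)]{gsz}
Gao, C., Shen, Y., and Zhang, A.~Y. (2023). Uncertainty quantification in the Bradley--Terry--Luce model. \emph{Information and Inference}, 12:1073--1140. Numbering as in arXiv:2110.03874.

\bibitem[Han et~al.(2026)]{hlx}
Han, R., Luo, Y., and Xu, Y. (2026). Bradley--Terry model under general comparison graphs. arXiv:2610.06237.

\bibitem[Hsu et~al.(2012)]{hkz}
Hsu, D., Kakade, S.~M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17(52):1--6.

\bibitem[Simons and Yao(1999)]{sy}
Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{Annals of Statistics}, 27:1041--1060.

\bibitem[Spokoiny(2025)]{spok}
Spokoiny, V. (2025). Semiparametric plug-in estimation, sup-norm risk bounds, marginal optimization, and inference in BTL model. arXiv:2503.15045.

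\bibitem[Tropp(2012)]{tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434.

\bibitem[Xia and Gu(2026)]{xg}
Xia, X. and Gu, J. (2026). Differentially private statistical inference for rankings from pairwise comparisons. arXiv:2611.13485.

\bibitem[Yang and Ma(2026)]{ym}
Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

\end{thebibliography}
\end{document}
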